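\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\title{How many agents must a stable mechanism expose to boost misrepresentations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li, Yin, Zhang and Zhou (2024) prove that under every stable mechanism some agent, at some profile, can change his or her partner by a boost misrepresentation. We determine asymptotically how many agents must be in this position at one profile. Let $n$ be the size of the smaller side of the market. For large $n$, every stable mechanism has a profile at which $n-O(n^{8/9})$ agents each have a boost misrepresentation that, used alone, lowers their own assignment by $n-O(n^{5/9})$ places. The profile has complete lists and a unique stable matching. Deferred acceptance, with the larger side proposing, never exposes more than $n$ agents. In a balanced market the impossibility theorem therefore extends from one agent to asymptotically half of all agents, and no further.
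\end{abstract}

\section{Introduction}

This paper asks how widely a stable mechanism must violate a weak incentive axiom in the marriage market of Gale and Shapley (1962). Roth (1982) shows that stability is incompatible with strategy-proofness. Q.~Chen et al.\ (2024) show that it is already incompatible with \emph{boost-invariance}, an axiom developed from Chen (2017) and Y.~Chen et al.\ (2024). A boost misrepresentation keeps an initial part of the true list, places the truthful assignment next, and orders the remaining options freely. The axiom says that such a report leaves the agent's assignment unchanged. We call an agent \emph{exposed} at a profile if one of his or her boost misrepresentations changes that assignment.

The impossibility theorem produces one exposed agent, and so it does not tell the matchmaker how serious the failure is. In a market with $n$ agents on each side, disjoint copies of a small example force about $n/4$ exposed agents. Deferred acceptance (DA) protects the proposers and thus exposes at most $n$. One might hope to improve on DA by a constant factor, favoring men in some situations and women in others.

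We show that this cannot be done. For large $n$, every stable mechanism has a profile with $n-O(n^{8/9})$ exposed agents (Theorem \ref{thm:main}). Each of them falls from near the top of the true list to near the bottom. The result needs no outside options, and it extends to unbalanced markets and to lotteries over stable matchings. It holds if every boost must put the assigned partner first, and it also holds if every boost must leave the list unchanged down to that partner. In both cases the boost may reorder the rest of the list.

Previous studies compare mechanisms by their opportunities for \emph{profitable} manipulation, either by set inclusion (Pathak and S\"onmez, 2013; P.~Chen et al., 2016) or by counting the agents who can gain (Bonkoungou and Nesterov, 2023). We borrow the idea of counting agents. Their count does not bound ours from below: at the profiles we construct, nobody can gain from any misreport. Invariance to changes below the assignment corresponds to the upper invariance of Mennle and Seuken (2021), and P\'apai (2026) separates lifting an assigned object from deleting the objects below it.

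This paper is also related to recent work on the reach of Roth's theorem. Sirguiado and Torres-Mart\'inez (2024) find the market sizes at which it survives without outside options. Kuwahara and Sugano (2026) impose group strategy-proofness and minimize the worst-case number of blocking pairs. We use a minimax criterion as they do, but we keep exact stability and count failures of the incentive axiom. To our knowledge, no earlier bound on this count goes beyond what follows from the theorem of Q.~Chen et al.\ (2024) and from copying small examples.

Section \ref{sec:model} sets up the model, Section \ref{sec:main} proves the two bounds, and Section \ref{sec:conc} concludes.

\section{Model}\label{sec:model}

There are finite sets $M$ of men and $W$ of women, and $n=\min\{|M|,|W|\}$. Agent $i$ has a strict \textbf{preference} $\succ_i$ over the opposite side and the option of staying single. A preference is \textbf{complete} if staying single comes last, and a profile is complete if all of its preferences are. We write $\mu(i)$ for the assignment of $i$ in a matching $\mu$. A matching is \textbf{stable} if nobody prefers staying single to his or her assignment, and no man and woman prefer each other to their assignments.

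A \textbf{stable mechanism} $\varphi$ selects a stable matching at every stated profile. A \textbf{stable random mechanism} selects a lottery over the stable matchings. The man-optimal and woman-optimal stable mechanisms, which DA computes, are $\varphi^M$ and $\varphi^W$.

\begin{Definition}[Boost misrepresentation]
A preference $P_i$ is a \textbf{boost misrepresentation}, or \textbf{boost}, of agent $i$ at $(\varphi,\succ)$ if each option that $P_i$ ranks above $\varphi_i(\succ)$ has the same rank in $P_i$ as in $\succ_i$. It is a \textbf{top boost} if $\varphi_i(\succ)$ is first in $P_i$ and not first in $\succ_i$. It is a \textbf{tail boost} if $P_i$ agrees with $\succ_i$ down to and including $\varphi_i(\succ)$.
\end{Definition}

Q.~Chen et al.\ (2024) describe a boost as raising the assignment, while their formal definition also allows its rank to stay the same. By treating top and tail boosts separately we cover both readings. For a random mechanism we use boosts only at profiles with a unique stable matching, where $\varphi_i(\succ)$ is certain.

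\begin{Definition}[Exposure]
Agent $i$ is \textbf{exposed} at $(\varphi,\succ)$ if $\varphi_i(P_i,\succ_{-i})\neq\varphi_i(\succ)$ for some boost $P_i$. The boost \textbf{costs $L$ places} if the new assignment is ranked $L$ places below $\varphi_i(\succ)$ in $\succ_i$. The number of exposed agents is $e(\varphi,\succ)$.
\end{Definition}

Thus $\varphi$ is boost-invariant exactly when $e(\varphi,\succ)=0$ at every profile. The familiar two-couple market shows how exposure is forced.

\begin{Example}\label{ex:small}
Let $P^*$ be the following profile, in which everyone is acceptable.
\begin{center}
\begin{tabular}{cc|cc}
$m_1$&$m_2$&$w_1$&$w_2$\\\hline
$w_1$&$w_2$&$m_2$&$m_1$\\
$w_2$&$w_1$&$m_1$&$m_2$
\end{tabular}
\end{center}
Obtain $\succ$ from $P^*$ by letting $w_1$ accept only $m_2$. Its unique stable matching gives $m_2$ to $w_1$. Obtain $\succ'$ from $P^*$ by letting $m_1$ accept only $w_1$. Its unique stable matching gives $w_1$ to $m_1$. The profile $P^*$ is reached from $\succ$ by a boost of $w_1$, and from $\succ'$ by a boost of $m_1$. No matching preserves both assignments, so every stable mechanism exposes $w_1$ at $\succ$ or $m_1$ at $\succ'$.

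For even $n$, take $n/2$ separate copies and choose $\succ$ or $\succ'$ in each by a fair coin. At least $n/4$ agents are then exposed in expectation.
\end{Example}

\subsection{Suitors and successors}

In this subsection the market is balanced and the profile is complete, so stable matchings leave nobody single. We use the following \textbf{opposition property} (Gusfield and Irving, 1989, Theorem 1.3.1). If $\mu$ and $\nu$ are stable, and two agents are partners under $\mu$ but not under $\nu$, then one of them prefers $\mu$ and the other prefers $\nu$.

Fix a stable matching $\mu$. A \textbf{suitor} of a woman is a man who prefers her to his partner. If she has a suitor, her \textbf{successor} is the partner of her favorite suitor. Suitors and successors of men are defined in the same way. The next lemma is the standard argument behind the rotations of Irving and Leather (1986).

\begin{Lemma}\label{lem:succ}
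Let $\nu$ be stable. If a woman prefers $\mu$ to $\nu$, then she has a successor at $\mu$, who also prefers $\mu$ to $\nu$. Hence, if the women's successors at $\mu$ form no cycle, no woman prefers $\mu$ to any stable matching. The same holds for men.
\end{Lemma}

\begin{proof}
Suppose $w$ prefers $\mu$ to $\nu$. By opposition, $\nu(w)$ is a suitor of $w$. Let $x$ be her favorite suitor. Either $x=\nu(w)$, or she prefers $x$ to $\nu(w)$, in which case stability of $\nu$ implies that $x$ prefers $\nu(x)$ to $w$. In both cases $x$ prefers $\nu$ to $\mu$. By opposition, $\mu(x)$ prefers $\mu$ to $\nu$. Repeating this argument in a finite market produces a cycle.
\end{proof}

\section{The Main Result}\label{sec:main}

In our notation, the result to be improved reads as follows.

\medskip
\noindent\textbf{Theorem 0} (Q.~Chen et al., 2024, Theorem 1). \emph{If $n\ge2$, every stable mechanism $\varphi$ has a profile $\succ$ with $e(\varphi,\succ)\ge1$.}
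\medskip

We first record the limit that DA places on any improvement. The first half of the proof applies the argument of their Proposition 1 to one side of the market.

\begin{Proposition}\label{prop:DA}
Under $\varphi^M$, no man is exposed and no woman gains from a boost. The symmetric statement holds for $\varphi^W$. In particular, DA with the larger side proposing exposes at most $n$ agents at every profile.
\end{Proposition}

\begin{proof}
Let $\mu=\varphi^M(\succ)$, let $P_i$ be a boost, and let $\nu=\varphi^M(P_i,\succ_{-i})$. Every option above $\mu(i)$ in $P_i$ is also above $\mu(i)$ in $\succ_i$.

Suppose $i$ is a man and $\nu(i)\ne\mu(i)$. The mechanism $\varphi^M$ is strategy-proof for men (Dubins and Freedman, 1981; Roth, 1982). Applied at $(P_i,\succ_{-i})$, this shows that $P_i$ ranks $\nu(i)$ above $\mu(i)$. Then so does $\succ_i$, which contradicts strategy-proofness for men at $\succ$.

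Suppose $i$ is a woman. The matching $\mu$ remains stable after her boost, so every man weakly prefers $\nu$ to $\mu$. If $\nu(i)\succ_i\mu(i)$, then $\nu(i)$ is a man who blocks $\mu$ with her at $\succ$, which is impossible.
\end{proof}

\subsection{Impossibility theorem for almost $n$ agents}

\begin{Theorem}\label{thm:main}
There are constants $C$ and $n_0$ such that the following holds whenever $n\ge n_0$. Fix either kind of boost, top or tail.
\begin{enumerate}
\item[(i)] Every stable mechanism has a complete profile, with a unique stable matching, at which at least $n-Cn^{8/9}$ agents each have a complete boost of that kind that costs at least $n-Cn^{5/9}$ places.
\item[(ii)] Every stable random mechanism has a complete profile, with a unique stable matching, at which one can choose a set of agents and a complete boost of that kind for each of them with the following property. The probabilities that these boosts, each used alone, cost at least $n-Cn^{5/9}$ places sum to at least $n-Cn^{8/9}$.
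\end{enumerate}
\end{Theorem}

\begin{Corollary}
With $\varphi$ ranging over stable mechanisms,
\[
n-O(n^{8/9})\ \le\ \min_{\varphi}\max_{\succ}e(\varphi,\succ)\ \le\ n .
\]
The same bounds hold when only complete preferences may be held or stated.
\end{Corollary}

The corollary combines Theorem \ref{thm:main} with Proposition \ref{prop:DA}.

The idea behind the theorem is as follows. Example \ref{ex:small} is a conflict between a woman at one profile and a man at another, and a stable mechanism must expose one of the two. We construct a weighted family of profiles in which almost all of the $2n$ agents take part in a conflict, and conflicts typically join profiles of nearly equal weight. On average, half of the agents are then exposed.

To create this many conflicts, we arrange the agents in a row of rooms. Women's successors lead to the right and men's successors lead to the left. This lets a woman conflict with a man several rooms to her left.

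\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (i) is a special case of part (ii), so let $\varphi$ be a stable random mechanism.

We may assume $|M|=|W|=n$. Otherwise, give the surplus agents of the larger side fixed complete preferences, and append them to the end of every list on the other side. They are single in every stable matching, and the stable matchings are those of the remaining balanced market.

Set
\[
\tau=\lfloor n^{1/9}\rfloor,\quad K=\tau^4,\quad G=K+4,\quad D=\tau^2,\quad r=\lfloor n/(K+1)\rfloor-G,
\]
and let $Z$ be the set of integers $z$ with $G+2D<z\le r-G-2D$. Take $n$ large enough that $Z$ is nonempty.

\medskip
\textbf{Step 1.} We construct a family of profiles.

\emph{Groups and rooms.} Form disjoint groups of men $M^0,\dots,M^K$ and of women $W^1,\dots,W^{K+1}$. Each group is ordered, and has $r$ \textbf{regular} members followed by $G$ \textbf{spare} members:
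\[
M^k=(m^k_1,\dots,m^k_r,\ s^k_1,\dots,s^k_G),\qquad W^k=(w^k_1,\dots,w^k_r,\ u^k_1,\dots,u^k_G).
\]
There are rooms $1,\dots,K$. Each has a line of men and a line of women, read from the top down:
\begin{center}
\begin{tabular}{l|cc}
room $k$&men's line&women's line\\\hline
first the \textbf{guests}&$M^{k-1}$&$W^{k+1}$\\
then the \textbf{residents}&$M^k$&$W^k$
\end{tabular}
\end{center}
So room $k$ is the \textbf{home} of $M^k$ and $W^k$. The \textbf{guest room} of $M^k$ is $k+1$, and that of $W^k$ is $k-1$. Rooms $0$ and $K+1$ are fictitious and have no lines.

A man and a woman in the lines of a room are \textbf{linked} in that room if
\begin{itemize}
\item both are guests; or
\item one is a spare guest and the other is a regular resident; or
\item both are residents, unless they are spares $s^k_i,u^k_j$ with $i+j>G+1$.
\end{itemize}
Only pairs in $M^k\times W^{k+1}$ share two rooms. A link in room $k$ requires the man to be regular, and a link in room $k+1$ requires him to be spare. Hence each pair is linked in at most one room.

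\emph{States.} A \textbf{state} $\sigma$ leaves each room $k\in\{2,\dots,K-1\}$ unmarked or gives it a \textbf{mark} $(c,z)$, where $z\in Z$ and the \textbf{charge} $c$ lies in $\{1-D,\dots,D\}$. Rooms $1$ and $K$ are unmarked. The \textbf{marked agent} of a marked room $k$ is $m^k_z$ if $c\le0$, and $w^k_z$ if $c\ge1$.

For $0\le k\le K$, let $g_k$ be $3$ plus the number of marked rooms with index greater than $k$. Then
\begin{equation}\label{eq:g}
3\le g_k\le G-3,\qquad g_{k-1}-g_k=\begin{cases}1&\text{if room $k$ is marked,}\\0&\text{otherwise.}\end{cases}
\end{equation}

\emph{The matching.} Exactly $G-g_k$ men of $M^k$ and $g_{k-1}$ women of $W^k$ are \textbf{away}. They are the group's marked agent, if it has one, together with as many of its last spares as are needed. An away agent is \textbf{present} in his or her guest room. Every other group member is present at home. Agents present in a fictitious room, and agents in no group, are \textbf{idle}.

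Let $\alpha_k$ and $\beta_k$ be the numbers of spare men and spare women at home in room $k$. Then $\alpha_k$ is $g_k$, plus one if $M^k$ has a marked agent. Likewise $\beta_k$ is $G-g_{k-1}$, plus one if $W^k$ has a marked agent. By \eqref{eq:g},
\begin{equation}\label{eq:ab}
\alpha_k+\beta_k=G,\qquad \alpha_k,\beta_k\ge3 .
\end{equation}
On each side of room $k$, exactly $r+G+g_k-g_{k-1}$ agents are present. The matching $\mu^\sigma$ pairs them in line order. It pairs the idle agents by a rule that depends only on the set of idle agents.

The number of present male guests minus the number of present female guests is
\[
d_k=G-g_{k-1}-g_k,\qquad |d_k|\le G .
\]
Thus $m^k_i$ and $w^k_{i+d_k}$ are partners whenever both indices lie in $\{1,\dots,r\}$, unless one of the two is marked or stands below a marked resident of the same sex.

Each marked agent has an \textbf{anchor}, given by the following table. The choice of $Z$ keeps all indices in $\{1,\dots,r\}$.
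\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c}
marked agent&anchor&anchor's partner under $\mu^\sigma$\\\hline
$m^k_z$ \ $(c\le0)$&$w^k_{z+d_k+2c-1}$&$m^k_{z+2c-1}$\\
$w^k_z$ \ $(c\ge1)$&$m^k_{z-d_k-2c+1}$&$w^k_{z-2c+1}$
\end{tabular}
\end{center}
In both cases the anchor's partner stands above the marked agent.

\emph{The profile.} First delete all links of idle agents. Also delete the links in room $K-1$ of the last woman present in room $K$, and the links in room $2$ of the last man present in room $1$. The complete profile $P^\sigma$ consists of the following lists. Linked agents are always listed in line order, and ``the others'' in a fixed order.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l}
agent&list\\\hline
idle&partner under $\mu^\sigma$; the others\\
spare, not idle&home links; guest-room links; the others\\
unmarked regular, not idle&home links; the others; guest-room links\\
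marked (for top boosts)&anchor; guest-room links; the others\\
marked (for tail boosts)&home links down to the anchor; guest-room links; the others
\end{tabular}
\end{center}
The last row includes the anchor. Of the last two rows, we use throughout the one for the kind of boost fixed in the theorem.

The idle agents and the deleted links depend only on the number of marks. So an unmarked agent's list depends only on that number, and a marked agent's list depends only on that number and the anchor.

The construction is symmetric under exchanging the sexes, reversing the order of the rooms, replacing $c$ by $1-c$, and replacing $g_k$ by $G-g_{K-k}$. This operation preserves \eqref{eq:g}, so the arguments below apply to both sides.

\medskip
\textbf{Step 2.} We show that $\mu=\mu^\sigma$ is the unique stable matching at $P^\sigma$.

Let $x_1,\dots,x_T$ and $y_1,\dots,y_T$ be the men and women present in room $k$, in line order.

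\emph{Claim 1. If $|t-t'|\le1$, then $x_t$ and $y_{t'}$ are linked in room $k$.}

No deleted link joins two agents present in the room of that link. Two guests are linked, and two present residents are linked by \eqref{eq:ab}. By symmetry it remains to consider a guest $x_t$ and a resident $y_{t'}$. Each side has between $3$ and $G-3$ present guests, so $t\ge t'-1\ge3$ and $t'\le t+1\le G-2$. A regular guest is present only if marked, and then comes first. Hence $x_t$ is spare. At least $r-1\ge G$ regular residents are present above the spare resident women, so $y_{t'}$ is regular. This proves the claim.

In particular, non-idle partners are linked. Reading the lists, we see that if a man prefers a woman $w$ to his partner, then they are linked in some room $k$ and one of the following holds:
\begin{enumerate}
\item[(a)] he is present in room $k$, and $w$ stands above his partner;
\item[(b)] he is a spare resident of room $k$ who is away;
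\item[(c)] he is the marked resident of room $k$, and $w$ is his anchor or stands above her.
\end{enumerate}
Conversely, a link in room $k$ together with (a) or (b) makes him a suitor of $w$. The same statements hold for women.

Suppose that $m$ and $w$ block $\mu$, and let $k$ be the room of their link. They cannot both be present there, because the matching follows line order.

Suppose $w$ is present and $m$ is not. In case (b), $m$ stands below every present man. In case (c), the partner of $w$ stands weakly above the anchor's partner, and hence above $m$. Either way $w$ prefers her partner to $m$. The case in which only $m$ is present is symmetric.

Finally, suppose neither is present, so both are away residents. Two away spares $s^k_i,u^k_j$ have $i+j\ge G+2$ by \eqref{eq:ab}, and are not linked. Otherwise one is marked and the other is spare. A spare resident stands below the anchor, so (c) fails. Therefore $\mu$ is stable.

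\emph{Claim 2. Idle women and the last woman present in room $K$ have no suitors. The favorite suitor of any other woman $y_t$ of room $k$ is $x_{t+1}$ or an away resident of room $k$. If room $k$ is unmarked and $t<T$, it is $x_{t+1}$.}

Idle women have no links. The last woman of room $K$ has links only in that room, and (a)--(c) all fail for her: she stands above no present woman, the away men of $M^K$ are idle, and the room is unmarked.

If $t<T$, then $x_{t+1}$ is a suitor of $y_t$ by Claim 1. By stability, her favorite suitor lies below $x_t$ in her list. So he is $x_{t+1}$, or he is linked to her in room $k$ and stands between $x_t$ and $x_{t+1}$. In the latter case he is not present. He is not an away spare resident either, since those stand below $x_T$. So he satisfies (c).

If $t=T$ and $k<K$, then $x_T=s^k_{\alpha_k}$ and $y_T=u^k_{\beta_k}$. The next man in the line is $s^k_{\alpha_k+1}$. He is away, and he is linked to her because $\alpha_k+1+\beta_k=G+1$. He is therefore her favorite suitor. This proves the claim.

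Consequently, whenever a woman present in room $k$ has a successor, that successor is the next woman present in the room or the partner of a male guest in room $k+1$. The women's successors thus form no cycle, and by symmetry neither do the men's. By Lemma \ref{lem:succ}, nobody prefers $\mu$ to another stable matching. By opposition, there is no other stable matching.

\medskip
\textbf{Step 3.} We identify the conflicts.

A \textbf{move} is a pair of states $(\sigma,\sigma')$ that agree outside an interval of rooms $a,\dots,b$, with $a<b$, and are related on it as follows:
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{c|c|c|c}
&room $a$&each room $k$ with $a<k<b$&room $b$\\\hline
$\sigma$&$(0,z)$&unmarked, or $(c,z_k)$ with $c\ne0$&unmarked\\
$\sigma'$&unmarked&unmarked, or $(c+1,z_k)$, respectively&$(1,z')$
\end{tabular}
\end{center}
The \textbf{man of the move} is $m=m^a_z$, and the \textbf{woman of the move} is $w=w^b_{z'}$. Write $\mu=\mu^\sigma$ and $\mu'=\mu^{\sigma'}$, and use primes for other quantities at $\sigma'$.

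The two states have equally many marks. We have $g'_k=g_k+1$ for $a\le k<b$, and $g'_k=g_k$ otherwise. Hence
\[
d'_a=d_a-1,\qquad d'_k=d_k-2\quad(a<k<b),\qquad d'_b=d_b-1,
\]
and the other $d_k$ do not change. In a marked room strictly between $a$ and $b$, the marked agent stays the same because $c\ne0$. The anchor stays the same because $d_k+2c$ does. So $P^\sigma$ and $P^{\sigma'}$ differ only in the lists of $m$ and $w$.

The anchor of $m$ at $\sigma$ is $w^a_{z+d_a-1}=w^a_{z+d'_a}=\mu'(m)$. The anchor of $w$ at $\sigma'$ is $m^b_{z'-d'_b-1}=m^b_{z'-d_b}=\mu(w)$. Neither anchor is first in the agent's unmarked list.

Let $P^*$ be the profile in which both $m$ and $w$ use their marked lists, and everyone else reports as in $P^\sigma$. Then $P^*$ is reached from $P^\sigma$ by a boost of $w$, and from $P^{\sigma'}$ by a boost of $m$. Both boosts are complete and of the required kind. A boost does not enlarge the set of options above the agent's partner, so $\mu$ and $\mu'$ are both stable at $P^*$. Let $\nu$ be any stable matching at $P^*$.

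\emph{Claim 3. We have $\nu(w)\ne\mu(w)$ or $\nu(m)\ne\mu'(m)$.}

Suppose $\nu(m)=\mu'(m)$. At $P^*$, the man $m$ ranks his anchor above $\mu(m)$. By opposition, the woman $\mu(m)$ prefers $\mu$ to $\nu$.

Follow the successors at $(P^\sigma,\mu)$, starting from $\mu(m)$. She is the partner of a guest in room $a+1$. By Claim 2, the chain skips no room and stops only in room $K$. Its first woman in room $b$ is the partner of a guest. Since room $b$ is unmarked, the chain then descends one position at a time. The partner of $w$ is a resident, so the chain reaches $w$.

The profiles $P^*$ and $P^\sigma$ differ only in the list of $w$. Up to $w$, the chain is therefore the same at $(P^*,\mu)$. By Lemma \ref{lem:succ}, $w$ prefers $\mu$ to $\nu$. This proves the claim.

\emph{Claim 4. If $\nu(w)\ne\mu(w)$, then $\nu(w)$ is at least $n-2(r+G)$ places below $\mu(w)$ in $P^\sigma_w$. The same holds for $m$, with $\mu'$ and $P^{\sigma'}_m$.}

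Compare the women's successors at $(P^*,\mu')$ and at $(P^{\sigma'},\mu')$. The only possible change is that $m$ ceases to be a suitor of some women. By Claim 2, he is the favorite suitor only of the woman directly above $\mu'(m)$ in room $a$. The next man in her list is $m^a_{z+1}$, who is also her suitor. So her successor still lies further down in room $a$, and there is still no cycle.

By Lemma \ref{lem:succ}, no woman prefers $\mu'$ to $\nu$ at $P^*$. Symmetrically, no man prefers $\mu$ to $\nu$, and so by opposition no woman prefers $\nu$ to $\mu$. Thus $\nu(w)$ lies weakly between $\mu(w)$ and $\mu'(w)$ in the marked list of $w$. It is therefore either her anchor $\mu(w)$ or one of her guest-room links.

In $P^\sigma_w$, her guest-room links all belong to one group and occupy at most the last $r+G$ places among the men. Her partner $\mu(w)$ is among the first $r+G$. This proves the claim for $w$, and the case of $m$ is symmetric.

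\smallskip
A pair $(\sigma,w)$ belongs to at most one move. Indeed, $a$ must be the nearest room to the left of $b$ with charge $0$ at $\sigma$, and this determines $\sigma'$. Likewise a pair $(\sigma',m)$ belongs to at most one move, because $b$ must be the nearest room to the right of $a$ with charge $1$ at $\sigma'$.

We may therefore define $\ell(\sigma,w)$ as the probability that $\varphi(P^*)$ does not give $\mu(w)$ to $w$. Define $\ell(\sigma',m)$ as the probability that it does not give $\mu'(m)$ to $m$. Set $\ell=0$ for all other pairs of a state and an agent. By Claim 3, every move satisfies
\begin{equation}\label{eq:conflict}
\ell(\sigma,w)+\ell(\sigma',m)\ge1 .
\end{equation}
Since $r+G=O(n^{5/9})$, Claim 4 reduces the theorem to finding a state $\sigma$ with $\sum_i\ell(\sigma,i)\ge n-O(n^{8/9})$.

\medskip
\textbf{Step 4.} We find such a state by averaging.

A move raises some charges by one, so we choose a distribution of charges that changes little under a shift. Let $Y=2\sum_{j=1}^Dj^2$, and put
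\[
\lambda_c=\lambda_{1-c}=\frac{(D+1-c)^2}{Y}\qquad(1\le c\le D),
\]
with $\lambda_c=0$ for all other integers. These numbers sum to one, and $\lambda_0=\lambda_1=D^2/Y\ge1/(2D)$. Moreover,
\begin{equation}\label{eq:shift}
1-\sum_{c}\sqrt{\lambda_c\lambda_{c+1}}=\frac12\sum_c\Big(\sqrt{\lambda_c}-\sqrt{\lambda_{c+1}}\Big)^2=\frac DY=\frac{\lambda_0}{D}.
\end{equation}

Let $p=1/\tau$. Draw the rooms $2,\dots,K-1$ independently. Each is unmarked with probability $1-p$, and has mark $(c,z)$ with probability $p\lambda_c/|Z|$. Let $\pi$ be the resulting distribution on states. By \eqref{eq:conflict},
\begin{equation}\label{eq:avg}
\sum_\sigma\pi(\sigma)\sum_i\ell(\sigma,i)\ \ge\ \sum_{\text{moves}}\min\{\pi(\sigma),\pi(\sigma')\}.
\end{equation}
We bound the right-hand side by the usual comparison between total variation and Hellinger distance.

Put $\varepsilon=p\lambda_0$, $q=(1-p)|Z|$, and
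\[
Q=q\sum_{j=0}^{K-3}\big(1-(1-\varepsilon)^j\big).
\]
A move from $\sigma$ is determined by $(b,z')$. It requires room $b$ to be unmarked and some earlier room to have charge $0$. Hence $\sum_{\text{moves}}\pi(\sigma)\le Q$. Symmetrically, $\sum_{\text{moves}}\pi(\sigma')\le Q$.

Next consider $S=\sum_{\text{moves}}\sqrt{\pi(\sigma)\pi(\sigma')}$. For fixed $a$ and $b$, this sum factors over the rooms. Rooms $a$ and $b$ each contribute $\sqrt{q\varepsilon}$, and rooms outside the interval contribute $1$. By \eqref{eq:shift}, each room strictly inside contributes
\[
\theta=1-p+p\sum_{c\ne0}\sqrt{\lambda_c\lambda_{c+1}}=1-\varepsilon\Big(1+\frac1D\Big).
\]
Since $0\le\theta\le1-\varepsilon$,
\[
S=q\varepsilon\sum_{2\le a<b\le K-1}\theta^{\,b-a-1}=\frac{q\varepsilon}{1-\theta}\sum_{j=0}^{K-3}(1-\theta^j)\ \ge\ \frac{D}{D+1}\,Q .
\]
It follows that
\[
\sum_{\text{moves}}\Big(\sqrt{\pi(\sigma)}-\sqrt{\pi(\sigma')}\Big)^2\le2Q-2S\le\frac{2Q}{D+1}.
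\]
For $u,v\ge0$ we have $\min\{u,v\}\ge\sqrt{uv}-\sqrt u\,|\sqrt u-\sqrt v|$. By the Cauchy--Schwarz inequality, the right-hand side of \eqref{eq:avg} is therefore at least
\[
S-\sqrt{Q}\,\sqrt{\frac{2Q}{D+1}}\ \ge\ Q\Big(1-\frac3{\sqrt D}\Big)=Q\Big(1-\frac3\tau\Big).
\]

It remains to estimate $Q$. We have $1/\varepsilon\le2\tau^3$. Since $n\ge\tau^9$,
\[
|Z|\ \ge\ \frac n{K+1}-1-3G-4D=\frac n{K+1}\big(1-O(1/\tau)\big).
\]
Therefore
\[
Q\ \ge\ (1-p)\,|Z|\,(K-2-1/\varepsilon)\ \ge\ n\big(1-O(1/\tau)\big).
\]
The average in \eqref{eq:avg} is thus at least $n-O(n^{8/9})$. Some state attains at least the average, and its profile $P^\sigma$ has all the required properties.
\end{proof}

\begin{Remark}
Theorem \ref{thm:main} concerns losses, and it has no counterpart for gains: by Proposition \ref{prop:DA}, DA rewards no boost. Moreover, under a stable mechanism no misreport gives an agent a partner better than his or her best stable partner (Demange, Gale and Sotomayor, 1987). Truthful reporting is therefore a Nash equilibrium at the profile of the theorem, although almost $n$ agents are exposed there.
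\end{Remark}

\begin{Remark}
The freedom to reorder the list below the assignment cannot be removed. Suppose a woman raises her partner under $\varphi^M$ and keeps all other options in their order. The men she moves him past never proposed to her, so DA runs exactly as before. Since no man is exposed, DA is invariant to such reports on both sides.
\end{Remark}

\begin{Remark}
Part (ii) also determines, up to the error term, how a random mechanism can divide exposure between the sides of a balanced market. At each profile with a unique stable matching, add up over the men the largest probability with which a boost changes the man's partner. Let $E_M$ be the maximum of this sum over such profiles, and define $E_W$ likewise. Every stable random mechanism has $E_M+E_W\ge n-O(n^{8/9})$. Running $\varphi^W$ with probability $\rho$ and $\varphi^M$ otherwise gives $E_M\le\rho n$ and $E_W\le(1-\rho)n$.
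\end{Remark}

\section{Conclusion}\label{sec:conc}

Every stable mechanism violates boost-invariance, and we have measured the extent of the violation in the worst case. The least achievable number of exposed agents is asymptotically the size of the smaller side. DA attains this value by protecting one side completely. Neither a more balanced selection of stable matchings nor the removal of outside options improves on it by a constant factor.

Two questions remain open. The first concerns the lower-order term. We have not optimized the exponent $8/9$, and we do not know whether any stable mechanism improves on DA by an unbounded number of agents. The second concerns the identity of the exposed agents, who in our proof may come from both sides. It would be interesting to know whether, in a large balanced market, every deterministic stable mechanism has a profile that exposes almost all men or almost all women.

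\end{document}
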